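# Curved Policies Are Easier to Evaluate: Minimax Rates for Continuous Treatments with Shallow-Network Outcome Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the value of a deterministic continuous-treatment policy, under overlap, when the error of a first-stage outcome model is a Barron function or a shallow ReLU$^s$ network of norm $r\ge n^{-1/2}$. Over these classes, curvature of the policy acts as additional smoothness of the outcome. Let the treatment be scalar, and let the policy be smooth and depend nonlinearly on $k$ linear features, with nonsingular Hessian in those features. If the context density is bounded above and below and has half a derivative in $L_2$, the minimax mean-squared error is of order
$$n^{-1}(nr^2)^{1/(2s+k+1)}.$$
Affine policies have the classical rate, and each curved direction supplies half a derivative. Balancing weights attain the rate without a bandwidth or a propensity model. For ensembles of bounded-depth oblique trees, it holds with $s=0$ up to logarithms. For Barron errors we also find the risk of every quadratic multivariate policy, when the context density has an integrable Fourier transform. Finally, for a paraboloid policy and Barron errors, the claim that the exponent survives for every $s>0$ without any smoothness of the density is equivalent to Stein's restriction conjecture for the paraboloid.

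## 1 Introduction

A deterministic policy $\theta$ assigns a treatment in $\mathbb R^d$ to a context in $\mathbb R^p$. Its value is the integral of the outcome regression $m$ over the graph of $\theta$, and the logged data never fall on that graph. Given a fitted reference $\bar m$, a treatment density $f$, and a kernel $K$ with its bandwidth absorbed, the realized-action estimator is
$$
\widehat V_K=\mathbb P_n\Big[\bar m\{\theta(X),X\}+\frac{K\{A-\theta(X)\}}{f(A\mid X)}\{Y-\bar m(A,X)\}\Big].\tag{1.1}
$$
Namkoong et al. (2026) show that, with $f$ known, its bias is controlled by the treatment Hessian of $m-\bar m$. When that Hessian has size $r$, the minimax mean-squared error is $n^{-1}\vee n^{-4/(d+4)}r^{2d/(d+4)}$.

To improve on the classical exponent, their theory needs a first stage that learns second derivatives. The random forests in their experiments have no such derivatives, and neither do ReLU networks. They leave open what happens for broader families of learners and beyond their reference-assisted models.

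We identify a different source of fast rates. Suppose that $m-\bar m=r\int e^{i(t\cdot a+\zeta\cdot x)}\nu(dt,d\zeta)$, and let $\rho$ be the density of $X$. The bias of (1.1) is
$$
r\int\Big\{\int K(v)e^{it\cdot v}dv-1\Big\}\,\mathcal E\rho(t,\zeta)\,\nu(dt,d\zeta),
\qquad
\mathcal E\psi(t,\zeta):=\int_{\mathcal X}e^{i\{t\cdot\theta(x)+\zeta\cdot x\}}\psi(x)\,dx.\tag{1.2}
$$
A Hessian bound uses only $|\mathcal E\rho|\le1$. For an affine policy nothing more is true, because one plane wave can be constant along the whole graph. For a curved policy, every wave of high frequency oscillates along the graph, and averaging over contexts cancels most of it.

Write
$$
N=nr^2,\qquad \mathfrak R_d(\alpha)=n^{-1}N^{d/(2\alpha+d)}.\tag{1.3}
$$
This is the usual rate for smoothness $\alpha$. For $N\ge1$, the rate of Namkoong et al. is $\mathfrak R_d(2)$. Our main theorem shows that $k$ curved directions change $\alpha$ from $s$ to $s+k/2$. For example, take a scalar treatment and a ReLU error of fixed norm. Under the conditions of that theorem, a linear rule has minimax risk $n^{-2/3}$, while a strongly convex rule in ten covariates has risk $n^{-12/13}$. The first stage need not be consistent. Moreover, the curvature in question is known to the analyst.

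### 1.1 Contributions

All results assume overlap, bounded conditional variance, and fixed dimensions.

(i) *Minimax rates for curved policies.* For scalar treatments and Barron or shallow-network errors, we prove the upper bound $\mathfrak R_1(s+k/2)$ for every smooth policy whose Hessian has rank at least $k$ everywhere. The context density must be bounded above and below and have half a derivative in $L_2$, which allows jumps. The lower bound matches when the policy is nonlinear in only $k$ features.

(ii) *Trees and kernels.* Under the same conditions, with $k\ge1$, discontinuous tree ensembles have rate $\mathfrak R_1(k/2)$ up to logarithms. For Barron errors and $k\ge2$, no kernel fixed in advance makes (1.1) rate optimal over these densities.

(iii) *Rough context densities.* For a paraboloid policy, removing the half derivative without changing the exponent, for Barron errors of every order, is equivalent to the restriction conjecture. With one covariate, we find the exact cost of removing it, which is a power of $\log N$.

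(iv) *Multivariate treatments.* For Barron errors and context densities with integrable Fourier transform, one volume formula gives the minimax risk of every quadratic policy. If each treatment is curved in its own covariates, the mean-squared-error exponent stays above $1/2$ for every $d$.

### 1.2 Related work

Kernel evaluation of deterministic policies was developed by Kallus and Zhou (2018) and Kallus and Uehara (2020). Kennedy et al. (2017), Colangelo and Lee (2026), and Bonvini and Kennedy (2026) study dose-response curves. These are values of constant policies, so they fall in the case $k=0$.

The closest minimax results, besides Namkoong et al. (2026), are those of Chen and Gao (2026) and Mou et al. (2023). Chen and Gao estimate integrals of a Hölder regression over a submanifold and obtain a rate determined by smoothness and codimension. Mou et al. treat deterministic policies over Sobolev classes. The shape of the graph does not enter any of these exponents. It does enter over the classes of Barron (1993) and Bach (2017) considered here.

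Our estimator is the augmented minimax linear estimator of Hirshberg and Wager (2021); see also Kallus (2018). Their efficiency theory assumes a square-integrable Riesz representer, which this problem lacks. The reduction to a modulus of continuity and the bias-aware interval follow Donoho (1994) and Armstrong and Kolesár (2018). Our contribution is the evaluation of that modulus.

The analytic tools are the restriction theorem of Tomas (1975) and Stein (1993), in the form given by Greenleaf (1981), and the $L_4$ method of Fefferman (1970) and Zygmund (1974). The logarithmic lower bound adapts the Besicovitch-set argument of Beckner et al. (1989), using a construction in the style of Keich (1999) and the overlap bound of Córdoba (1977). Iosevich and Mayeli (2023) apply restriction estimates to signal recovery. The principle that shallow networks struggle to follow curved level sets underlies the depth separation of Eldan and Shamir (2016).

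**Organization.** Section 2 defines the model and estimator. Section 3 gives the general reduction and the theory for scalar treatments. Section 4 treats multivariate treatments and pricing. Proofs are in Appendix A.

## 2 Setup and estimator

Let $\mathcal X=[0,1]^p$, $\mathcal A=[-1,1]^d$, $\mathcal Z=\mathcal A\times\mathcal X$, and $D=d+p$. We observe $n$ independent copies of $(X,A,Y)$ and write $Z=(A,X)$. The mean potential outcome under treatment $a$ in context $x$ is $m(a,x)$. A policy is a measurable map $\theta:\mathcal X\to[-1/2,1/2]^d$, and its value is
$$V=\mathbb E\,m\{\theta(X),X\}.$$
The reference $\bar m$ is fixed. If it is fitted on an independent sample, all statements are conditional on that sample.

### 2.1 Error classes

Put $\langle\xi\rangle=\max(1,|\xi|)$. We use three convex, symmetric classes of real functions on $\mathcal Z$.

- **Barron functions.** For $s>0$, $\mathcal B_s$ consists of the functions $\int e^{i\xi\cdot z}\nu(d\xi)$ with $\int\langle\xi\rangle^s\,d|\nu|\le1$.
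- **Shallow networks of any width.** For an integer $s\ge1$, $\mathcal N_s$ consists of the functions $\int(\omega\cdot z+b)_+^s\,\nu(d\omega,db)$, where $\nu$ has total variation at most one on $\{|\omega|\le1,\ |b|\le2\sqrt D\}$.
- **Tree ensembles.** $\mathcal T_L$ consists of the finite sums $\sum_jc_j1_{C_j}$ with $\sum_j|c_j|\le1$, where each $C_j$ is an intersection of at most $L$ open or closed half-spaces.

Let $\mathcal G$ be one of these classes.

**Assumption 2.1 (Model).** The following hold for fixed positive constants $\sigma,M,r_{\max}$ and $\underline f\le2^{-d}\le\overline f$.

(a) $\mathbb E(Y\mid Z)=m(Z)$, as implied by consistency and unconfoundedness, and $\operatorname{Var}(Y\mid Z)\le\sigma^2$.

(b) $X$ has a density $\rho$, and $\underline f\le f(a\mid x)\le\overline f$ on $\mathcal Z$.

(c) $|\bar m|\le M$ and $m-\bar m\in r\mathcal G$, where $n^{-1/2}\le r\le r_{\max}$.

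Part (c) holds with $r=r_0+r_1$ whenever $m\in r_0\mathcal G$ and the learner is constrained to $r_1\mathcal G$. Functions in $r\mathcal B_2$ have Hessian norm at most $r$, so they satisfy the curvature condition of Namkoong et al. when $f$ is known. We place no smoothness condition on $f$.

For a nonempty set $\mathcal D$ of densities, let $\mathcal M_n(\mathcal G,\mathcal D)$ be the minimax mean-squared error for $V$ over the laws that satisfy Assumption 2.1 with $\rho\in\mathcal D$. Constants $c,C$ never depend on $n$ or $r$. They may depend on the dimensions, the fixed class parameters and, unless stated otherwise, the policy.

### 2.2 The balanced correction

For $w\in\mathbb R^n$, define
$$
J(w)=r^2\sup_{u\in\mathcal G}\Big(\frac1n\sum_{i=1}^n\big[u\{\theta(X_i),X_i\}-w_iu(Z_i)\big]\Big)^2+\frac{\sigma^2}{n^2}\sum_{i=1}^nw_i^2 .
$$
Let $\widehat w$ minimize this strictly convex function, and set
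$$
\widehat V=\frac1n\sum_{i=1}^n\big[\bar m\{\theta(X_i),X_i\}+\widehat w_i\{Y_i-\bar m(Z_i)\}\big].\tag{2.1}
$$
As in (1.1), residuals are formed at the realized treatment. The weights use neither $f$ nor $\rho$, and they require no calculation of policy curvature. Misstating $r$ or $\sigma$ by a constant factor changes only the constants below.

## 3 Theory

### 3.1 Risk at a fixed policy

Define
$$
\mu u=\int_{\mathcal X}u\{\theta(x),x\}\rho(x)\,dx,\qquad
\|u\|^2=\int_{\mathcal Z}u(a,x)^2\rho(x)\,da\,dx,
$$
$$
\Omega(\delta)=\sup\{|\mu u|:u\in\mathcal G,\ \|u\|\le\delta\}.
$$

**Proposition 3.1 (Reduction to the modulus).** *Under Assumption 2.1, with constants independent of $\theta$ and $\rho$,*
$$
\mathbb E(\widehat V-V)^2+\mathbb EJ(\widehat w)\le Cr^2\Omega(N^{-1/2})^2,
\qquad
\mathcal M_n(\mathcal G,\{\rho\})\ge cr^2\Omega(N^{-1/2})^2 .
$$
*The lower bound also holds when $f$ is known.*

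The same quantities give confidence intervals. Let $M'=M+r\sup_{u\in\mathcal G}\|u\|_\infty$. For $0<\gamma<1$, the interval
$$
\widehat V\pm\sqrt{2/\gamma}\,\{J(\widehat w)^{1/2}+M'n^{-1/2}\}\tag{3.1}
$$
has coverage at least $1-\gamma$. Its expected squared length obeys each upper bound below, with a constant depending on $\gamma$.

### 3.2 Minimax bounds for curved policies

Extend densities by zero outside $\mathcal X$. Let $\mathcal D_\Gamma$ contain the densities satisfying
$$
\Gamma^{-1}\le\rho\le\Gamma\ \text{ on }\mathcal X,
\qquad
\int_{\mathbb R^p}|\rho(x+y)-\rho(x)|^2dx\le\Gamma|y|\ \text{ for all }y.\tag{3.2}
$$
The second condition is what we mean by half a derivative in $L_2$. For large enough $\Gamma$, it holds for any bounded density of bounded variation and for any Hölder-$1/2$ density. The required order does not grow with $p$, $k$, or $s$.

**Theorem 3.2 (Each curved direction supplies half a derivative).** *Let $d=1$ and $0\le k\le p$, and let Assumption 2.1 hold with $\mathcal G=\mathcal B_s$ or $\mathcal G=\mathcal N_s$.*

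*(a) Suppose $\theta$ is $C^\infty$ on a neighborhood of $\mathcal X$ and $\operatorname{rank}\nabla^2\theta\ge k$ throughout $\mathcal X$. Then, uniformly over $\rho\in\mathcal D_\Gamma$,*
$$\mathbb E(\widehat V-V)^2\le C\,\mathfrak R_1(s+k/2).$$

*(b) Suppose $\theta(x)=\beta\cdot x+\vartheta(Bx)$, where $B\in\mathbb R^{k\times p}$ and $\vartheta:\mathbb R^k\to\mathbb R$ has a Lipschitz gradient. Then, for every density $\rho$,*
$$\mathcal M_n(\mathcal G,\{\rho\})\ge c\,\mathfrak R_1(s+k/2).$$

*When both conditions hold,*
$$
\mathcal M_n(\mathcal G,\mathcal D_\Gamma)\asymp n^{-1}(nr^2)^{1/(2s+k+1)}.\tag{3.3}
$$

Both conditions hold with $k=p$ for every smooth policy with nonsingular Hessian, and with $k=0$ for every affine policy. At $s=2$, affine policies therefore have exactly the rate of Namkoong et al., even on the smaller class $\mathcal B_2$. For fixed $r$, curvature improves $n^{-4/5}$ to $n^{-(4+k)/(5+k)}$.

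The exponent has a geometric explanation. To change the value while remaining hard to detect, an error must concentrate within a small distance $h$ of the policy graph. A network builds such an error from flat slabs, and each slab of unit height costs $h^{-s}$ in norm. One slab covers an affine graph. A graph curved in $k$ directions needs about $h^{-k/2}$ slabs. Part (b) carries out this construction, and part (a) shows that no network does better.

*Remark (Scope).* The gain comes from the error class. It disappears over a Hölder ball, which contains a bump in $a-\theta(x)$ at the price of a single slab. It also disappears for any deep-network class rich enough to contain those bumps at that price.

### 3.3 Trees and kernels

**Corollary 3.3 (Tree ensembles).** *Let $d=1$ and $k\ge1$, and let Assumption 2.1 hold with $\mathcal G=\mathcal T_L$. Under the conditions on $\theta$ and $\rho$ in Theorem 3.2(a),*
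$$
\mathbb E(\widehat V-V)^2\le C\,\mathfrak R_1(k/2)\{\log(eN)\}^{2L/(k+1)}.
$$
*If $\theta$ is as in Theorem 3.2(b) and $L\ge2(k+1)$, then $\mathcal M_n(\mathcal T_L,\{\rho\})\ge c\,\mathfrak R_1(k/2)$ for every $\rho$.*

For fixed $r$, the rate is $n^{-k/(k+1)}$ up to logarithms, although the error need not be continuous. The value of an affine policy is not even identified over $\mathcal T_2$, since the indicator of its graph belongs to that class.

Higher-order kernels do not suffice to obtain (3.3).

**Proposition 3.4 (Kernel weights saturate).** *Let $d=1$ and $\mathcal G=\mathcal B_s$, and let $\theta$ satisfy Theorem 3.2(a) with $k\ge1$. Let $f\equiv1/2$ be known, and let $\Gamma$ and $N$ be sufficiently large. For every nonrandom $K\in L_2$ supported in $[-1/2,1/2]$, the worst-case risk of (1.1) over Assumption 2.1 and $\rho\in\mathcal D_\Gamma$ is at least $c\,\mathfrak R_1(s+1/2)$. The constant does not depend on $K$.*

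Thus a kernel chosen in advance, of any order and bandwidth, gains at most one curved direction uniformly over these densities.

### 3.4 Rough context densities

The map $\mathcal E$ in (1.2) is the Fourier extension operator of the policy graph. Let $\mathcal D_{\rm bd}$ contain all densities with $1/2\le\rho\le2$ on $\mathcal X$.

**Theorem 3.5 (Removing the half derivative).** *Let $d=1$ and $\theta(x)=|x|^2/(2p)$.*

*(a) The following statements are equivalent.*

- *(R) For every $q>2+2/p$, there is a constant $C_q$ such that $\|\mathcal E\psi\|_{L_q(\mathbb R^{1+p})}\le C_q\|\psi\|_\infty$ for all bounded $\psi$.*
- *(S) For every $s>0$ and $\eta>0$, there is a constant $C$ such that $\mathcal M_n(\mathcal B_s,\mathcal D_{\rm bd})\le CN^\eta\,\mathfrak R_1(s+p/2)$ for all admissible $n$ and $r$.*

*(b) If $p=1$, then for every $s>0$,*
$$
\mathcal M_n(\mathcal B_s,\mathcal D_{\rm bd})\asymp\mathfrak R_1(s+1/2)\{\log(eN)\}^{1/(2s+2)}.
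$$

Statement (R) is Stein's restriction conjecture for the paraboloid. It is classical for $p=1$. OpenAI has announced a proof of the local smoothing conjecture in every dimension, which implies the restriction conjecture; see the account in Wang (2026). We have not verified that proof, and none of our results depends on it. Granting (R), part (a) extends the exponent in (3.3) to $\mathcal D_{\rm bd}$ for this policy and Barron errors. Part (b) shows that the exact rate does not extend, so some condition beyond boundedness is needed in Theorem 3.2.

## 4 Multivariate treatments and pricing interpretation

With several treatments, curvature can differ across linear combinations of them. Consider a quadratic policy with values in $[-1/2,1/2]^d$,
$$
\theta(x)=\theta_0+Bx+\tfrac12(x^\top Q_jx)_{j=1}^d,
$$
where the $Q_j$ are symmetric. For $t\in\mathbb R^d$ and $\epsilon>0$, put
$$
Q(t)=\sum_jt_jQ_j,\qquad
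\Psi(t)=\det\{I+Q(t)^2\}^{1/4},\qquad
H(\epsilon)=\operatorname{vol}\{t:\langle t\rangle^s\Psi(t)\le1/\epsilon\}.
$$

**Theorem 4.1 (Every quadratic policy).** *Let $\mathcal D$ be a nonempty set of densities whose extensions by zero satisfy $\|\widehat\rho\|_1\le\Gamma$. For every $d\ge1$ and $s>0$,*
$$
\mathcal M_n(\mathcal B_s,\mathcal D)\asymp\inf_{\epsilon>0}\big\{r^2\epsilon^2+H(\epsilon)/n\big\}.\tag{4.1}
$$
*The constants do not depend on the policy, and (2.1) attains the bound.*

The density condition holds, for large enough $\Gamma$, for any $C^\infty$ density supported in $\mathcal X$. We give two examples.

*How much curvature is needed.* Suppose a scalar pricing rule has $k$ Hessian eigenvalues of magnitude $\lambda\in(0,1]$, and the rest are zero. Then (4.1) is of order
$$
n^{-1}\min\big\{N^{1/(2s+1)},\ (N/\lambda^k)^{1/(2s+k+1)}\big\}.\tag{4.2}
$$
Curvature starts to help when $\lambda$ exceeds the conventional bandwidth $N^{-1/(2s+1)}$.

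*Many prices.* Suppose the $j$th price is an affine function plus $\lambda|x^{(j)}|^2/2$. Here $\lambda>0$ is fixed, and $x^{(1)},\dots,x^{(d)}$ are disjoint blocks of $k_0\ge1$ covariates. Then (4.1) is of order
$$
\mathfrak R_d(s+dk_0/2).\tag{4.3}
$$
For fixed $r$, the exponent is $(2s+dk_0)/(2s+dk_0+d)$, which exceeds $k_0/(k_0+1)$ for every $d$. The exponent for affine pricing rules is $2s/(2s+d)$, which tends to zero. The outcome model may contain cross-price interactions of every order.

## 5 Conclusion

Over shallow-network error classes, the difficulty of evaluating a policy depends on the shape of its graph. For the scalar policies and context densities of Theorem 3.2, each curved direction adds half a derivative to the effective smoothness. The minimax exponent can thus approach the parametric exponent without any derivative learning in the first stage.

Several limitations remain. Our constants depend on the dimensions, and the supremum defining $J$ may be expensive to compute. The gain in Theorem 3.2 does not cover piecewise affine policies. We also do not determine the exact rate when the Hessian of a scalar policy changes rank, or for nonquadratic multivariate policies.

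## A Proofs and supporting calculations

Our Fourier convention is $g(y)=\int\widehat g(\xi)e^{i\xi\cdot y}d\xi$, and $|E|$ denotes the Lebesgue measure of a set. Each class is convex and symmetric and contains the constant one. Hence $\Omega$ is nondecreasing and
$$
\Omega(\lambda\delta)\le\lambda\Omega(\delta)\quad(\lambda\ge1),
\qquad
\Omega(\delta)\ge2^{-d/2}\delta\quad(\delta\le1).\tag{A.1}
$$

For $s\ge0$, let $\mathcal W_s$ consist of the real functions $\int e^{i\xi\cdot z}\nu(d\xi)$ on $\mathcal Z$ such that
$$|\nu|\{\langle\xi\rangle\ge S\}\le S^{-s}\quad\text{for all }S\ge1.$$
Markov's inequality gives $\mathcal B_s\subset\mathcal W_s$. Also $\mathcal N_s\subset C\mathcal W_s$. Indeed, on $|y|\le3\sqrt D$, the function $y_+^s$ equals its product with a smooth cutoff, and that product has Fourier transform $O(\langle\tau\rangle^{-s-1})$. It therefore suffices to bound the modulus of $\mathcal W_s$ from above.

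### A.1 Reduction to the modulus

*Proof of Proposition 3.1.* We first show that, for any square-integrable $W$ and any $\mathcal Z$-valued $Z'$,
$$
\mathbb E\sup_{u\in\mathcal G}|(\mathbb P_n-P)\{Wu(Z')\}|^2\le C\,\mathbb EW^2/n.\tag{A.2}
$$
Theorem 2.14.1 of van der Vaart and Wellner (1996) bounds the $L_2$ norm of such a supremum by $Cn^{-1/2}$ times the uniform entropy integral times the $L_2$ norm of the envelope. For $\mathcal T_L$, apply it to the VC class of intersections of $L$ half-spaces, with envelope $|W|$. For $\mathcal W_s$ with $s>0$, the supremum is at most
$$
\sum_{l\ge0}2^{-ls}\sup_{|\xi|\le2^{l+1}}|(\mathbb P_n-P)(We^{i\xi\cdot Z'})|.
$$
The $l$th class has covering numbers at most $(C2^l/\epsilon)^D$ relative to $|W|$. Its entropy integral is $O(\sqrt{1+l})$, and the series converges. This proves (A.2).

Put $\delta=N^{-1/2}$, $\Omega=\Omega(\delta)$, and $\kappa=\Omega/(\delta\underline f^{1/2})$. Rescaling any $u$ with $\|u\|>\delta$ shows that
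$$
\mu u\le\Omega+\kappa\|u\|_{L_2(P)}\quad\text{for all }u\in\mathcal G.
$$
The ball of radius $\kappa$ in $L_2(P_Z)$ is convex and weakly compact. The function $\mu u-P(wu)$ is affine in each argument and weakly continuous in $w$. The minimax theorem (Fan, 1953) and the symmetry of $\mathcal G$ give a function $w_0$ with
$$
\|w_0\|_{L_2(P)}\le\kappa,\qquad \sup_{u\in\mathcal G}|\mu u-P(w_0u)|\le\Omega.
$$
Compare $\widehat w$ with the weights $w_0(Z_i)$ and apply (A.2) twice:
$$
\mathbb EJ(\widehat w)\le Cr^2\{\Omega^2+(1+\kappa^2)/n\}+\sigma^2\kappa^2/n\le Cr^2\Omega^2.
$$
Here we used $\kappa^2/n=r^2\Omega^2/\underline f$, the bound $r\le r_{\max}$, and $1/n\le Cr^2\Omega^2$, which follows from (A.1).

Let $V_n=\mathbb P_nm\{\theta(X),X\}$. The weights depend only on $Z_1,\dots,Z_n$, so
$$
\mathbb E\{(\widehat V-V_n)^2\mid Z_1,\dots,Z_n\}\le J(\widehat w),
\qquad
\mathbb E(V_n-V)^2\le M'^2/n.
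$$
This proves the upper bound. Applying Chebyshev's inequality to each of these two terms proves the coverage of (3.1).

For the lower bound, fix $f$ and take $m=\bar m\pm ru$ with $u\in\mathcal G$, $\|u\|\le\delta$, and $N(0,\sigma^2)$ noise. The two sample laws have Kullback–Leibler divergence at most $2\overline f/\sigma^2$. Their values differ by $2r|\mu u|$. Le Cam's method (Tsybakov, 2009, Theorem 2.2) gives risk at least $cr^2(\mu u)^2$. Take the supremum over $u$. ∎

### A.2 Three bounds for a frequency band

Fix $u\in\mathcal W_s$ with $\|u\|\le\delta$, and extend it to $\mathbb R^D$ by its Fourier representation. Choose $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]^d$. Set $v(a,x)=\chi(a)u(a,x)$.

The representing measure $\nu'$ of $v$ is the convolution of $\nu$ with $\widehat\chi$ in the treatment frequency $t$. Since $\widehat\chi$ decays rapidly,
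$$
|\nu'|\{|t|>S\}\le CS^{-s}\qquad(S\ge1).\tag{A.3}
$$
For measurable $E\subset\mathbb R^d$, let $v_E$ be represented by the restriction of $\nu'$ to $t\in E$, and let $\mathsf a(E)=|\nu'|(E\times\mathbb R^p)$. Write
$$\langle g,\psi\rangle=\int_{\mathcal X}g\{\theta(x),x\}\psi(x)\,dx.$$
In particular, $\mu u=\langle v,\rho\rangle$.

We control $u$ in $L_2$ only over $\mathcal X$, so we need a partition of unity inside the cube. Take a nonnegative $\varphi\in C_c^\infty(\mathbb R)$ whose integer translates sum to one. For $\mathbf j\in\mathbb Z^p$ and $x\in(0,1)^p$, set
$$
\varphi_{\mathbf j}(x)=\prod_{i=1}^p\varphi\Big(\log_2\frac{x_i}{1-x_i}-j_i\Big),
$$
and extend by zero. The $i$th factor is supported on an interval of length $O(2^{-|j_i|})$ and has second derivative $O(4^{|j_i|})$. Thus $\|\widehat\varphi_{\mathbf j}\|_1\le C$. Moreover, $\varphi_{\mathbf j}$ is supported in a box $I_{\mathbf j}\subset\mathcal X$, and
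$$
\sum_{\mathbf j}|I_{\mathbf j}|^\eta<\infty\quad\text{for every }\eta>0.\tag{A.4}
$$

**Lemma A.1 (Band estimates).** *For integrable $\psi$,*
$$
|\langle v_E,\psi\rangle|\le C\delta|E|^{1/2}\|\psi/\sqrt\rho\|_2,\tag{A.5}
$$
$$
|\langle v_E,\psi\rangle|\le\int_{E\times\mathbb R^p}|\mathcal E\psi|\,d|\nu'|.\tag{A.6}
$$
*If $\rho\ge\Gamma^{-1}$ on $\mathcal X$ and $2<q<\infty$, then also*
$$
|\langle v_E,\psi\rangle|\le C\,\mathsf a(E)^{1-2/q}\delta^{2/q}\sum_{\mathbf j}\|\mathcal E(\psi1_{I_{\mathbf j}})\|_{L_q(E\times\mathbb R^p)}.\tag{A.7}
$$

*Proof.* For each $x$, the function $v_E(\cdot,x)$ is the Fourier projection of $v(\cdot,x)$ onto $E$. Hence $|v_E(a,x)|\le C|E|^{1/2}\|v(\cdot,x)\|_2$. Cauchy–Schwarz in $x$ gives (A.5), and Fubini's theorem gives (A.6).

For (A.7), write $\langle v_E,\psi\rangle=\sum_{\mathbf j}\langle\varphi_{\mathbf j}v_E,\psi1_{I_{\mathbf j}}\rangle$. Let $G_{\mathbf j}$ be the Fourier transform of $\varphi_{\mathbf j}v_E$ on $\mathbb R^D$. The convolution inequality gives $\|G_{\mathbf j}\|_1\le C\mathsf a(E)$. The projection property, the lower bound on $\rho$, and Plancherel's theorem give $\|G_{\mathbf j}\|_2\le C\delta$. The $\mathbf j$th term equals $\int G_{\mathbf j}\,\mathcal E(\psi1_{I_{\mathbf j}})$. Now apply Hölder's inequality and
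$$\|G_{\mathbf j}\|_{q/(q-1)}\le\|G_{\mathbf j}\|_1^{1-2/q}\|G_{\mathbf j}\|_2^{2/q}.\qquad∎$$

When $d=1$, put $E_S=\{S<|t|\le2S\}$ and $v_S=v_{E_S}$. Applying (A.5) to $[-T,T]$ gives, for every $T\ge1$,
$$
|\mu u|\le C\delta T^{1/2}+\sum_{S\in\{T,2T,4T,\dots\}}|\langle v_S,\rho\rangle|.\tag{A.8}
$$

### A.3 The upper bound for curved policies

We use the following restriction theorem (Greenleaf, 1981; Stein, 1993, Chapter VIII). If $\theta$ is smooth and scalar and its Hessian has rank at least $k\ge1$ throughout $\mathcal X$, then
$$
\|\mathcal E\psi\|_{L_q(\mathbb R^{1+p})}\le C\|\psi\|_2,\qquad q=2(k+2)/k.\tag{A.9}
$$
Applied directly to $\rho$, this would give only half of the claimed gain in smoothness. We therefore split the density at a scale that depends on the frequency.

**Lemma A.2 (Splitting the density).** *Under the conditions of Theorem 3.2(a), with $k\ge1$, for each $S\ge1$ there is a decomposition $\rho=\rho_S+\psi_S$ on $\mathcal X$ such that*
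$$
\sup_{t\in E_S,\ \zeta\in\mathbb R^p}|\mathcal E\rho_S(t,\zeta)|\le CS^{-k/2},
\qquad \|\psi_S\|_2\le CS^{-1/4},\qquad \|\psi_S\|_\infty\le\Gamma.
$$

*Proof.* Put $\ell=S^{-1/2}$. Let $\phi$ be a smooth probability density supported in the unit ball, let $\phi_\ell=\ell^{-p}\phi(\cdot/\ell)$, and define
$$\rho_S=(\rho1_{[2\ell,1-2\ell]^p})*\phi_\ell.$$
This function is supported in $[\ell,1-\ell]^p$, and it is zero if $\ell\ge1/4$. It lies between $0$ and $\Gamma$, and its derivatives of order $j$ are $O(\ell^{-j})$. The removed boundary strip has measure $O(\ell)$. Together with (3.2), this gives $\|\rho-\rho_S\|_2\le C\ell^{1/2}$.

Decompose $\rho_S$ by a smooth partition of unity on cubes of side $2\ell$ centered at the points $x_j\in\ell\mathbb Z^p\cap\mathcal X$. In the $j$th piece, substitute $x=x_j+\ell y$. The phase becomes a constant, plus $\lambda_j\cdot y$, plus a remainder, where
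$$\lambda_j=\ell\{t\nabla\theta(x_j)+\zeta\}.$$
Since $|t|\ell^2\le2$, each derivative of the remainder is uniformly bounded on the support of the piece. Absorb the remainder into the amplitude and integrate by parts. The piece then contributes at most
$$C\ell^p(1+|\lambda_j|)^{-k-1}.$$

Cover $\mathcal X$ by finitely many boxes with the following property. On each box, a fixed $k\times k$ submatrix of $\nabla^2\theta$ stays within $\frac12\|M_0^{-1}\|^{-1}$ of some invertible matrix $M_0$. In one such box, fix the $p-k$ coordinates of $x_j$ that do not index columns of the submatrix. The $k$ components of $\nabla\theta$ that index its rows form a bi-Lipschitz function of the remaining coordinates.

Since $|t|\ell^2\ge1$, the corresponding components of the $\lambda_j$ form a $c$-separated subset of $\mathbb R^k$. The sum of $(1+|\lambda_j|)^{-k-1}$ over these points is bounded. There are $O(\ell^{k-p})$ choices of the fixed coordinates, so the total is $O(\ell^k)$. ∎

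*Proof of Theorem 3.2(a).* For $0<\delta\le1$, define $T\ge1$ by
$$\delta=T^{-s-(k+1)/2}.$$
We prove that, whenever $s\ge0$ and $s+k>0$,
$$
|\mu u|\le C\delta T^{1/2}\quad\text{for all }u\in\mathcal W_s\text{ with }\|u\|\le\delta.\tag{A.10}
$$
At $\delta=N^{-1/2}$ we have $r^2\delta^2T=\mathfrak R_1(s+k/2)$, so the theorem then follows from Proposition 3.1.

If $k=0$, then $|\mathcal E\rho|\le1$, (A.3), and (A.6) bound the sum in (A.8) by $CT^{-s}=C\delta T^{1/2}$. Suppose now that $k\ge1$, and split each term of (A.8) by Lemma A.2.

*Smooth parts.* By (A.3) and (A.6),
$$
\sum_S|\langle v_S,\rho_S\rangle|\le C\sum_SS^{-s-k/2}\le CT^{-s-k/2}=C\delta T^{1/2}.
$$

*Rough parts with $S\le T^2$.* By (A.5),
$$
\sum_{S\le T^2}|\langle v_S,\psi_S\rangle|\le C\delta\sum_{S\le T^2}S^{1/2}S^{-1/4}\le C\delta T^{1/2}.
$$

*Rough parts with $S>T^2$.* Let $\eta=1/(k+2)$, so that $1-2/q=2\eta$ for the exponent in (A.9). By (A.9) and (A.4),
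$$
\sum_{\mathbf j}\|\mathcal E(\psi_S1_{I_{\mathbf j}})\|_q
\le C\sum_{\mathbf j}\|\psi_S\|_2^{1-\eta}\big(\Gamma|I_{\mathbf j}|^{1/2}\big)^\eta
\le CS^{-(1-\eta)/4}.
$$
Now (A.7) and the identity $\eta(k+1)=1-\eta$ give
$$
\sum_{S>T^2}|\langle v_S,\psi_S\rangle|
\le C\delta^{1-2\eta}\sum_{S>T^2}S^{-2\eta s-(1-\eta)/4}
\le C\delta\,T^{(1-\eta)/2-2\eta s}\le C\delta T^{1/2}.
$$
Adding the three bounds proves (A.10). ∎

### A.4 The lower bound

*Proof of Theorem 3.2(b).* Keep $\delta$ and $T$ as above, and put $h=1/T$. Let $y_j$ range over the points of $\sqrt h\,\mathbb Z^k$ within distance $\sqrt{kh}$ of $B\mathcal X$. There are $O(h^{-k/2})$ such points, and there is one when $k=0$. Define affine maps into $\mathbb R^{1+k}$ by
$$
\Lambda_j(a,x)=\Big(\frac{a-\beta\cdot x-\vartheta(y_j)-\nabla\vartheta(y_j)\cdot(Bx-y_j)}{h},\ \frac{Bx-y_j}{\sqrt h}\Big).
$$
Their linear parts have norm at most $C/h$. By Taylor's theorem, there is a constant $C_0$ such that every point of the policy graph satisfies $|\Lambda_j|\le C_0$ for some $j$.

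Fix a smooth, compactly supported, radial function $\Phi:\mathbb R^{1+k}\to[0,1]$ that equals one on the ball of radius $C_0$. Set $U=\sum_j\Phi\circ\Lambda_j$. Then $U\ge1$ on the graph. Only boundedly many summands are nonzero at any point, and Taylor's theorem shows that $U$ vanishes unless $|a-\theta(x)|\le Ch$. Consequently
$$
\mu U\ge1,\qquad\|U\|\le Ch^{1/2}.\tag{A.11}
$$

We claim that $\Phi\circ\Lambda_j\in Ch^{-s}\mathcal G$. For $\mathcal B_s$, this follows from
$$\Phi\circ\Lambda_j=\int\widehat\Phi(\xi)e^{i\xi\cdot\Lambda_j}d\xi,$$
because the wave indexed by $\xi$ has frequency at most $C|\xi|/h$.

For $\mathcal N_s$, we use the ridge representation familiar from Ongie et al. (2020). Polar coordinates give
$$
\Phi(y)=\int_{\mathbb S^k}g(e\cdot y)\,de,
\qquad
g(y')=\tfrac12\int_{\mathbb R}\widehat\Phi(\tau e_1)|\tau|^ke^{i\tau y'}d\tau,
$$
where $e_1$ is any unit vector. The function $g$ is real, and all its derivatives are bounded. Also $g^{(s+1)}\in L_1$, because its Fourier transform and the derivative of that transform are square integrable.

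Each function $g(e\cdot\Lambda_j(z))$ has the form $G(\omega\cdot z)$, where $|\omega|=1$, $G(y')=g(\lambda y'+b_0)$, and $0\le\lambda\le C/h$. Hence
$$\max_{i\le s}\|G^{(i)}\|_\infty+\|G^{(s+1)}\|_1\le Ch^{-s}.$$
On $|y'|\le\sqrt D$, Taylor's formula at $-\sqrt D$ writes $G(y')$ as a polynomial of degree at most $s$, with coefficients $O(h^{-s})$, plus
$$\frac1{s!}\int_{-\sqrt D}^{\sqrt D}G^{(s+1)}(b)(y'-b)_+^s\,db.$$
The polynomial is a linear combination of $(y'+b)_+^s$ for $s+1$ fixed distinct values $b\in[\sqrt D,2\sqrt D]$. Integrating over $e$ proves the claim.

Summing over $j$ shows that $u=ch^{s+k/2}U\in\mathcal G$ for small $c$. By (A.11), after decreasing $c$ if necessary, $\|u\|\le\delta$ and $\mu u\ge c\delta T^{1/2}$. Apply Proposition 3.1. ∎

### A.5 Trees and kernels

*Proof of Corollary 3.3.* For the lower bound, repeat Section A.4 with $s=0$ and $\Phi=1_{[-C_0,C_0]^{1+k}}$. Each summand is the indicator of an intersection of $2(k+1)$ half-spaces.

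For the upper bound, (A.10) with $s=0$ gives
$$
|\mu g|\le C\|g\|^{k/(k+1)}\qquad(g\in\mathcal W_0).\tag{A.12}
$$
The case $\|g\|>1$ is immediate from $|g|\le1$.

Let $u\in\mathcal T_L$ satisfy $\|u\|\le\delta\le1$, and put $\epsilon=\delta^4$. Let $F$ be the trapezoid that equals one on $[0,2\sqrt D]$ and vanishes outside $[-\epsilon,2\sqrt D+\epsilon]$. Since
$$|\widehat F(\tau)|\le C\min\{1,|\tau|^{-1},(\epsilon\tau^2)^{-1}\},$$
we have $\|\widehat F\|_1\le C\log(e/\epsilon)$.

A half-space whose boundary misses $\mathcal Z$ has a constant indicator there. Write every other half-space in $u$ as $\{\omega\cdot z+b\ge0\}$ or $\{\omega\cdot z+b>0\}$ with $|\omega|=1$, and replace its indicator by $F(\omega\cdot z+b)$. The class $\mathcal W_0$ is closed under products. The resulting function $\widetilde u$ therefore lies in $\lambda\mathcal W_0$, where $\lambda=C\log^L(e/\delta)$.

Each replacement changes an indicator by at most $2g$, where
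$$g(z)=\{1-|\omega\cdot z+b|/(2\epsilon)\}_+.$$
The triangle function has a nonnegative Fourier transform, so $g\in\mathcal W_0$. Also $\|g\|\le C\sqrt\epsilon$, and (A.12) gives $\mu g\le C\epsilon^{1/4}$. It follows that $\|u-\widetilde u\|+|\mu(u-\widetilde u)|\le C\delta$. Applying (A.12) to $\widetilde u/\lambda$ yields
$$|\mu u|\le C\lambda^{1/(k+1)}\delta^{k/(k+1)}.$$
Proposition 3.1 completes the proof. ∎

*Proof of Proposition 3.4.* Use $N(0,\sigma^2)$ noise. Put $T=N^{1/(2s+2)}$, so that $\mathfrak R_1(s+1/2)=T/n$. The variance of (1.1) is at least $2\sigma^2\|K\|_2^2/n$. We may therefore assume that $\|K\|_2^2<T/(8\pi)$. By Plancherel's theorem, some $t\in[T,2T]$ then satisfies $|\int K(y)e^{ity}dy|\le1/2$.

The function $t^{-s}\cos(ta+b)$ belongs to $\mathcal B_s$ for every phase $b$. By (1.2), some phase produces absolute bias at least
$$\tfrac12rt^{-s}\,|\mathbb Ee^{it\theta(X)}|.$$

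Let $g=\cos(t\theta)-\int_{\mathcal X}\cos(t\theta)$ and $\rho_\pm=1\pm t^{-1/2}g/4$. These densities lie in $[1/2,3/2]$ and have uniformly bounded Hölder-$1/2$ norms. Thus they belong to $\mathcal D_\Gamma$. The two expectations of $\cos\{t\theta(X)\}$ differ by $\frac12t^{-1/2}\int g^2$.

The Hessian of $\theta$ never vanishes, so its critical set is null. Hence $\theta(X)$ has a density when $X$ is uniform, and the Riemann–Lebesgue lemma gives $\int g^2\to1/2$ as $t\to\infty$. Under one of $\rho_\pm$, the squared bias is therefore at least $cr^2T^{-2s-1}=cT/n$. ∎

### A.6 Rough context densities

Let $\overline\Omega$ be the supremum over $\rho\in\mathcal D_{\rm bd}$ of the modulus of $\mathcal B_s$. By Proposition 3.1,
$$\mathcal M_n(\mathcal B_s,\mathcal D_{\rm bd})\asymp r^2\overline\Omega(N^{-1/2})^2.$$

**Lemma A.3 (Testing on a set of frequencies).** *Suppose $|\psi|\le1$, $R\ge1$, and $F\subset\{|\xi|\le R\}$ has positive measure. Then*
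$$
\frac{R^{-s}}{|F|}\int_F|\mathcal E\psi|\le C\,\overline\Omega\big(R^{-s}|F|^{-1/2}\big).
$$

*Proof.* Define
$$u(z)=R^{-s}|F|^{-1}\int_Fe^{i\xi\cdot z}\,\overline{\operatorname{sgn}\mathcal E\psi(\xi)}\,d\xi.$$
The left side of the claim equals $\langle u,\psi\rangle$. The real and imaginary parts of $u$ belong to $\mathcal B_s$. By Plancherel's theorem, their norms are at most $CR^{-s}|F|^{-1/2}$ for every $\rho\in\mathcal D_{\rm bd}$. Finally, $\psi$ is a linear combination, with bounded coefficients, of the three densities
$$
1,\qquad 1+\tfrac14\Big(\operatorname{Re}\psi-\int\operatorname{Re}\psi\Big),\qquad 1+\tfrac14\Big(\operatorname{Im}\psi-\int\operatorname{Im}\psi\Big).
$$
All three belong to $\mathcal D_{\rm bd}$. Expand $\langle u,\psi\rangle$ and use (A.1). ∎

*Proof of Theorem 3.5(a).* Put $q_0=2+2/p$.

Assume (R), and fix $q>q_0$. Interpolate (R), at an exponent between $q_0$ and $q$, with the bound $\|\mathcal E(\rho1_{I_{\mathbf j}})\|_\infty\le2|I_{\mathbf j}|$. By (A.4), this gives $\sum_{\mathbf j}\|\mathcal E(\rho1_{I_{\mathbf j}})\|_q\le C$. With $\delta=T^{-s-(p+1)/2}$, (A.7) and (A.8) yield
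$$
\overline\Omega(\delta)\le C\delta T^{1/2}+C\delta\,T^{(p+1)(1-2/q)/2}.
$$
The last exponent decreases to $1/2$ as $q\downarrow q_0$. This proves (S).

Assume (S), and fix $s>0$. Since $(2s+p)/(2s+p+1)>2/q_0$, we have $\overline\Omega(\delta)\le C\delta^{2/q_0}$ for $\delta\le1$. The same bound is trivial for $\delta>1$. For $|\psi|\le1$, apply Lemma A.3 to
$$F=\{|\xi|\le R:|\mathcal E\psi(\xi)|>\lambda\}.$$
Rearranging gives $\lambda^{q_0}|F|\le CR^{2s/p}$. Since $|\mathcal E\psi|\le1$, integration over $\lambda$ gives
$$
\int_{|\xi|\le R}|\mathcal E\psi|^q\le C_{s,q}R^{2s/p}\qquad(q>q_0).
$$

We now use the epsilon-removal lemma (Tao, 1999), in the version for bounded data in the appendix of Bourgain and Guth (2011). For a compact piece of the paraboloid, it states the following. If the $L_\infty\to L_q(|\xi|\le R)$ norm of $\mathcal E$ is $O(R^\eta)$ for every $\eta>0$, then $\mathcal E$ is bounded from $L_\infty$ to $L_{q_1}(\mathbb R^{1+p})$ for every $q_1>q$. Since $s>0$ and $q>q_0$ were arbitrary, (R) follows. ∎

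*Proof of Theorem 3.5(b): upper bound.* Here $\theta(x)=x^2/2$. For $\psi=\rho1_I$ with $I\subset[0,1]$, Plancherel's theorem gives
$$
\int|\mathcal E\psi(t,\zeta)|^4d\zeta
=2\pi\iiint\psi(x)\psi(x+y)\psi(x+y')\psi(x+y+y')\,e^{ityy'}\,dx\,dy\,dy'.
$$
Integrate against $e^{-t^2/(2S^2)}dt$ to obtain
$$
\|\mathcal E\psi\|_{L_4(E_S\times\mathbb R)}^4
\le C|I|\,S\iint_{[-1,1]^2}e^{-(Syy')^2/2}dy\,dy'\le C|I|\log(eS).
$$
By (A.4), (A.7), and (A.8),
$$
\overline\Omega(\delta)\le C\delta T^{1/2}+C(\delta T^{-s})^{1/2}\log^{1/4}(eT).
$$
Take $\delta=N^{-1/2}$ and $T^{2s+2}=N\log(eN)$. Both terms are then $O(\delta T^{1/2})$, as required. ∎

*Proof of Theorem 3.5(b): lower bound.* Fix an integer $K\ge1$, and put $\ell=2^{-K}$ and $R=\ell^{-2}$. For $b\in\{0,1\}^K$, define
$$
x_b=\sum_{j=1}^Kb_j2^{-j},\qquad y_b=\sum_{j=1}^Kb_j2^{-j}\frac jK,\qquad
\psi_b(x)=1_{[x_b,x_b+\ell)}(x)\,e^{-iRy_bx}.
$$
Consider the tube
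$$
F_b=\{(t,\zeta):0\le t\le R,\ |\zeta+tx_b-Ry_b|\le\sqrt R/2\}.
$$
On $F_b$, the phase in $\mathcal E\psi_b$ differs from its value at $x_b$ by at most one. Hence $|\mathcal E\psi_b|\ge\ell/2$ there.

The tubes have a small union. After the substitution $(t,\zeta)=R(\tau,-z)$, they have vertical width $\ell$ and center lines
$$z=\sum_jb_j2^{-j}(\tau-j/K),\qquad 0\le\tau\le1.$$
For $\tau\in[(l-1)/K,\,l/K]$, the digits $j>l$ contribute at most $3\cdot2^{-l}/K$ in absolute value. The vertical section of the union thus has length at most $6/K+2^l\ell$. Integrating over $\tau$ gives $|\bigcup_bF_b|\le8R^2/K$. Enlarge the union to a set $F\subset\{|\xi|\le3R\}$ of measure exactly $8R^2/K$.

Let $W=\sum_b1_{F_b}$, so that $\int W=R^2$. Two rescaled tubes whose slopes differ by $j\ell$, $j\ge1$, meet in area at most $2\ell/j$. Therefore $\int W^2\le CKR^2$. Hölder's inequality gives
$$
\int W^{1/2}\ge\Big(\int W\Big)^{3/2}\Big(\int W^2\Big)^{-1/2}\ge cR^2/\sqrt K.
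$$
The functions $\psi_b$ have disjoint supports. By Khintchine's inequality, some choice of signs gives a function $\psi=\sum_b\pm\psi_b$ with $|\psi|\le1$ and
$$
\frac1{|F|}\int_F|\mathcal E\psi|\ge\frac{c\ell}{|F|}\int W^{1/2}\ge c\sqrt{K/R}.
$$
Put $\delta_K=R^{-s-1}\sqrt K$. Lemma A.3 and (A.1) give $\overline\Omega(\delta_K)\ge c\delta_KR^{1/2}$, where
$$R^{2s+2}=K\delta_K^{-2}\asymp\delta_K^{-2}\log(e/\delta_K).$$
The numbers $\delta_K$ tend to zero and have bounded successive ratios. Monotonicity of $\overline\Omega$ extends the bound to every $\delta\le1$. ∎

### A.7 Quadratic policies

*Proof of Theorem 4.1.* The policy is bounded on $\mathcal X$, so its coefficients are bounded by a constant depending only on the dimensions. Let $\phi(x)=e^{-|x|^2/2}$. Diagonalizing $Q(t)$ and evaluating Gaussian integrals gives
$$
\big|\widehat{\phi e^{-it\cdot\theta}}\big|=\Psi(t)\times\text{the density of }N\big(-B^\top t,\ I+Q(t)^2\big).\tag{A.13}
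$$
The right side is at most $C/\Psi(t)$. Its integral against $\langle(t,\zeta)\rangle^s\,d\zeta$ is at most $C\langle t\rangle^s\Psi(t)$. Let
$$E=\{t:\langle t\rangle^s\Psi(t)\le1/\epsilon\},$$
which is a bounded symmetric set of measure $H(\epsilon)$.

For the upper bound, note that $\rho/\phi$ is the product of $\rho$ and a fixed function in $C_c^\infty$. Its Fourier transform therefore has bounded $L_1$ norm. Writing $\rho=\phi\cdot(\rho/\phi)$ and using (A.13) gives $\sup_\zeta|\mathcal E\rho(t,\zeta)|\le C/\Psi(t)$. For $u\in\mathcal B_s$, we also have $\int\langle t\rangle^sd|\nu'|\le C$. Apply (A.5) to $E$ and (A.6) to its complement, in both cases with $\psi=\rho$. This yields
$$
\Omega(\delta)\le C\{\delta H(\epsilon)^{1/2}+\epsilon\}.\tag{A.14}
$$

For the lower bound, suppose $H(\epsilon)>0$, and set
$$
u(a,x)=\frac{c\epsilon}{H(\epsilon)}\,\phi(x)\int_Ee^{it\cdot\{a-\theta(x)\}}dt.
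$$
This function is real. By (A.13), it belongs to $\mathcal B_s$ when $c$ is small. Moreover, $\mu u\ge ce^{-p/2}\epsilon$, and Plancherel's theorem in $a$ gives $\|u\|\le C\epsilon H(\epsilon)^{-1/2}$. Scaling $u$ down if necessary,
$$
\Omega(\delta)\ge c\min\{\epsilon,\ \delta H(\epsilon)^{1/2}\}.\tag{A.15}
$$

The function $H$ is nonincreasing. Let $\epsilon_*=\inf\{\epsilon:\delta H(\epsilon)^{1/2}\le\epsilon\}$, which lies in $(0,1]$. Evaluate (A.15) at $\epsilon_*/2$ and (A.14) at $2\epsilon_*$. This gives
$$\Omega(\delta)^2\asymp\epsilon_*^2\asymp\inf_{\epsilon>0}\{\epsilon^2+\delta^2H(\epsilon)\}.$$
Proposition 3.1 now proves (4.1). ∎

*Calculation of (4.2) and (4.3).* In the first example, $\langle t\rangle^s\Psi(t)\asymp\langle t\rangle^s\langle\lambda t\rangle^{k/2}$. The infimum in (4.1) is thus of order $T/n$, where $T^{2s+1}\langle\lambda T\rangle^k=N$. Solving for $T$ gives (4.2).

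In the second example, $\Psi(t)\asymp\prod_j\langle t_j\rangle^{k_0/2}$. Put $T^{s+dk_0/2}=1/\epsilon$. For large $T$, the set $E$ contains a cube of side $cT$. For the reverse bound, consider a dyadic box $\{2^{l_j}\le\langle t_j\rangle<2^{l_j+1},\ j\le d\}$ that meets $E$. Let $l=\max_jl_j$, and let $g_j=l-l_j$ be the gaps. The inequality defining $E$ implies
$$
2^{\sum_jl_j}\le CT^d\,2^{-c\sum_jg_j},\qquad c=\frac{s}{s+dk_0/2}.
$$
For a fixed vector of gaps, the volumes of these boxes grow geometrically in $l$, so their sum obeys the same bound. The resulting sum over gaps converges. Hence $H(\epsilon)\asymp T^d$, which gives (4.3).
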